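# Necessary and Sufficient Conditions for Rates of Convergence of the Distance Between Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F_n$ be the empirical distribution function of a real i.i.d. sample, and let $\hat F_n$ be its smoothing by a kernel distribution function $K$ with bandwidth $b_n$. We give an explicit necessary and sufficient condition for $a_n\|\hat F_n-F_n\|_\infty\to0$ with probability one. It covers every sampling distribution, every distribution function $K$, and arbitrary positive nonrandom sequences $a_n$ and $b_n$. It follows from matching upper and lower tail bounds with absolute constants, which also give the order of $E\|\hat F_n-F_n\|_\infty$ for every $n$. When $a_n=O((n/\log n)^{2/3})$, the condition says only that the bias is $o(1/a_n)$. This range of $a_n$ cannot be enlarged.

## 1. Introduction

Given a sample $X_1,\dots,X_n$ from $F$ with empirical distribution function $F_n$, a distribution function $K$, and a bandwidth $b>0$, put

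$$\hat F_{n,b}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big),\qquad D_n(b)=\|\hat F_{n,b}-F_n\|_\infty .$$

Limit theorems for $F_n$ carry over to the smooth estimator, to order $1/a_n$, when

$$a_nD_n(b_n)\xrightarrow{wp1}0 .\tag{1.1}$$

The main theorem of Boos (1986) gives (1.1) when $F$ is Lipschitz, $K$ has compact support, $a_nb_n\to0$ and $nb_n/\log n\to\infty$. Winter (1979) had earlier proved the Chung–Smirnov property for the smooth estimator. The case $a_n=n^{1/2}$ was studied further by Fernholz (1991) and, for weak convergence over classes of functions, by Yukich (1989) and van der Vaart (1994).

The closest later work is that of Giné and Nickl (2009). For bounded or Hölder densities they proved an exponential inequality for $D_n(b)$ and deduced sharp almost sure rates over a range of bandwidths. Mason and Swanepoel (2011, 2013) obtained bounds and limit laws that are uniform in the bandwidth. To our knowledge, no characterization of (1.1) has been given without regularity conditions on $F$, $K$ and the two sequences.

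We give one here. After a harmless removal of any atom of $K$ at zero, Theorem 2 states that (1.1) holds for nonrandom $a_n,b_n$ if and only if

$$a_n\Big(\beta(b_n)+\frac1n\Big)\to0\quad\text{and}\quad\sum_k\ \max_{2^k\le n<2^{k+1}}\Psi_n(b_n,\varepsilon/a_n)<\infty\ \text{ for all }\varepsilon>0 .$$

Here $\beta$ is the maximal bias, and $\Psi_n$ is $n$ times the $F$-average of a Chernoff bound at a single point. Both $F$ and $K$ may be discrete, singular or heavy-tailed, and the sequences need not be monotone. The kernel must be a distribution function, so the signed kernels allowed by Giné and Nickl are not covered.

The criterion comes from the finite-sample inequalities of Theorem 1. The upper inequality is a union bound over the observations. The main work is to show that this bound always has the right order. A small bias makes the local variance nearly harmonic for the random walk generated by $K$, so a large variance at one point must recur at many well separated points. Bounds of a similar distribution-dependent kind, for maxima of independent binomial deviations, are due to Blanchard and Voráček (2024).

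Section 2 also reduces the criterion to elementary conditions when $a_n=O(n^{1-\delta})$ (Theorem 3), and when $F$ is Lipschitz and $K$ satisfies a mild tail condition (Theorem 4). Section 3 gives applications, including a correction to the second theorem in the mimeographed version of Boos's paper.

## 2. Main Results

We assume throughout that

(S) $X,X_1,X_2,\dots$ are independent with distribution function $F$;

(K) $Y$ is independent of these, has distribution function $K$, and $P(Y=0)=0$.

Condition (K) loses nothing. An atom of size $\alpha<1$ at zero multiplies $\hat F_{n,b}-F_n$ by $1-\alpha$, relative to the kernel obtained by conditioning on $Y\ne0$. If $\alpha=1$, the difference vanishes.

Define

$$g(z)=K(z)-I(z\ge0),\qquad h(z)=\tfrac12\big(|g(z)|+|g(z-)|\big),$$

and write $g_b(z)=g(z/b)$ and $h_b(z)=h(z/b)$. Then $nD_n(b)=\|\sum_{i\le n}g_b(\cdot-X_i)\|_\infty$. The results are expressed through

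$$\beta(b)=\sup_x|EF(x-bY)-F(x)|,\qquad \sigma^2(b)=\sup_xE\,h_b(x-X)^2,$$

$$J_b(x,u)=\sup_{s\ge0}\big\{su-\log E\cosh\big(s\,h_b(x-X)\big)\big\},\qquad \Psi_n(b,u)=n\int e^{-nJ_b(x,u)}\,dF(x).$$

Note that $0\le J_b\le\infty$, and that $J_b(x,\lambda u)\ge\lambda J_b(x,u)$ for $\lambda\ge1$.

The function $h$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. It satisfies $h(0)=\frac12=\frac12[h(0-)+h(0+)]$ and $h(z)\le P(|Y|\ge|z|)$. Hence every set $\{h>\theta\}$ is an interval, possibly empty. For $0<\theta<\frac12$ this interval contains $0$ and has length $w(\theta)\in(0,\infty)$. It then contains one of the points $\pm2w(\theta)/5$, so

$$P\big(|Y|\ge 2w(\theta)/5\big)>\theta .\tag{2.1}$$

Evaluating $\hat F_{n,b}-F_n$ at the largest observation, and just to the left of the smallest, gives

$$nD_n(b)\ge\max\{P(Y>0),P(Y<0)\}\ge\tfrac12 .\tag{2.2}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The variables $\xi_1,\xi_2,\dots$ are independent random signs, independent of everything else. Besides symmetrization and the inequalities of Lévy, Bernstein and Berry–Esseen, we use four known facts. In the first two, $S_k$ denotes the partial sums of i.i.d. random vectors in a Banach space.

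(T1) $P(\|S_k\|>10r)\le3P(\|S_n\|>r)$ for $k\le n$ (Montgomery-Smith 1993).

(T2) If the summands have norm at most $1$ and $S^*=\max_{k\le n}\|S_k\|$, then $P(S^*>j(r+1))\le P(S^*>r)^j$ for $j=1,2,\dots$. This is Hoffmann-Jørgensen's argument: stop when $\|S_k\|$ first exceeds $r$, and iterate.

(T3) If $\Phi$ is convex, nonnegative and nondecreasing, $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, and $\mathcal T\subset\mathbb R^n$ is bounded, then
$$E\,\Phi\Big(\tfrac12\sup_{z\in \mathcal T}\Big|\sum\xi_i\varphi(z_i)\Big|\Big)\le E\,\Phi\Big(\sup_{z\in \mathcal T}\Big|\sum\xi_iz_i\Big|\Big)$$
(Ledoux and Talagrand 1991, Theorem 4.12).

(T4) Let $Q(\eta;\ell)=\sup_xP(x\le\eta\le x+\ell)$. For i.i.d. real $\eta_i$, the Kolmogorov–Rogozin inequality states that $Q(\eta_1+\dots+\eta_m;\ell)\le C[m(1-Q(\eta_1;\ell))]^{-1/2}$ (Petrov 1995, Chapter 2).

We apply (T1) and (T2) to sup-norms of right-continuous functions. These are increasing limits of maxima over finite sets, so no measurability problem arises.

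**LEMMA 1.** *(i) If $Eh_b(x-X)^2\le v$, then*
$$J_b(x,u)\ge\frac u2\log\Big(1+\frac uv\Big)\ge\frac{u^2}{2(v+u)} .$$
*(ii) If $P(h_b(x-X)\ge\frac14)\ge q$, where $0<q\le\frac12$, and if $0<u\le\frac18$, then $J_b(x,u)\le8u\log(1+8u/q)$.*

PROOF. (i) Since $0\le h\le1$, we have $\log E\cosh(sh_b(x-X))\le v(\cosh s-1)$. Take $s=\log(1+z)$ with $z=u/v$, so that $\cosh s-1=z^2/(2+2z)$. Both bounds follow from $\log(1+z)\ge z/(1+z)$.

(ii) Let $\zeta$ take the values $1,0,-1$ with probabilities $q/2,\ 1-q,\ q/2$. Then $E\cosh(sh_b(x-X))\ge Ee^{s\zeta/4}$. Moving mass $r=4u$ from $0$ to $1$ gives a law with mean $r$. By Jensen's inequality, $J_b(x,u)$ is at most the relative entropy of this law with respect to that of $\zeta$, which is
$$\Big(\frac q2+r\Big)\log\Big(1+\frac{2r}q\Big)+(1-q-r)\log\Big(1-\frac r{1-q}\Big)\le r\log\Big(1+\frac{2r}q\Big)+2r^2 .$$
Finally, $2r\le\log(1+4r)\le\log(1+2r/q)$ for $r\le\frac12$. ∎

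**LEMMA 2.** *Let $\mathcal F$ be a countable class of measurable functions, totally ordered by pointwise comparison, with $0\le f\le H$ for all $f\in\mathcal F$ and some bounded measurable $H$. Put $U_m=\sup_f|\sum_{i\le m}[f(X_i)-Ef(X)]|$. There is an absolute constant $C_1$ such that, for $r,s\ge0$,*
$$P\Big(\max_{m\le n}U_m>C_1r\Big)\le2e^{-sr}\,[E\cosh(sH(X))]^n .$$

PROOF. Fix $\lambda\ge0$ and condition on the sample. Put $H_i=H(X_i)$, $\mathcal I=\{i\le n:\lambda H_i\le1\}$ and $d^2=\sum_{\mathcal I}H_i^2$. If $f_1\le f_2$, then $(f_2-f_1)^2\le f_2^2-f_1^2$. Hence the vectors $(f(X_i))_{i\in \mathcal I}$ can be covered by $1+\delta^{-2}$ Euclidean balls of radius $\delta d$.

By Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.5), the sub-Gaussian Orlicz norm of $\sup_f|\sum_{\mathcal I}\xi_if(X_i)|$ is at most $Cd$. Therefore
$$E_\xi\exp\Big(2\lambda\sup_f\Big|\sum_{i\le n}\xi_if(X_i)\Big|\Big)\le2\exp\Big(C\lambda^2d^2+2\lambda\sum_{i\notin \mathcal I}H_i\Big)\le2\prod_{i\le n}\cosh(C_1\lambda H_i).$$
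The last step uses $\log\cosh(kz)\ge\frac k3\min(z,z^2)$ for $k\ge1$ and $z\ge0$.

Symmetrization now gives $Ee^{\lambda U_n}\le2[E\cosh(C_1\lambda H(X))]^n$. Take $\lambda=s/C_1$ and apply Doob's inequality to the submartingale $e^{\lambda U_m}$. ∎

**THEOREM 1.** *There is an absolute constant $C_0\ge2$ such that the following hold under (S) and (K), for all $n\ge1$ and $b,u>0$.*

*(a) If $u\ge1/n$, then outside an event of probability at most $8\Psi_n(b,u)$,*
$$mD_m(b')\le C_0nu\quad\text{for all }m\le n\text{ and all }b'\in(0,b]\text{ with }\beta(b')\le u .$$

*(b) If $p=P(D_n(b)>u)\le1/48$, then*
$$\beta(b)+\frac1n\le C_0u,\qquad\sigma^2(b)\log(2+nu)\le C_0nu^2,\qquad(1+nu)\,\Psi_n(b,C_0u)\le C_0\,p .$$

*(c) With $\rho_n(b)=\inf\{u>0:\Psi_n(b,u)\le1/16\}$,*
$$c\Big(\beta(b)+\frac1n+\rho_n(b)\Big)\le E\,D_n(b)\le C\Big(\beta(b)+\frac1n+\rho_n(b)\Big).$$

PROOF. Parts (a) and (b) remain true when $C_0$ is increased, so we may prove them separately.

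*Part (a).* Fix $x$. Consider the four classes, indexed by $b'\le b$, formed by the positive and negative parts of $y\mapsto g_{b'}(x-y)$ and of $y\mapsto g_{b'}((x-y)-)$. Each class is nondecreasing in $b'$ and bounded by $H(y)=2h_b(x-y)$. Each is also continuous in $b'$ from one side, so suprema may be restricted to rational $b'$ and $b'=b$.

Apply Lemma 2 with $r=2nu$ and optimize over $s$. Except with probability $8e^{-nJ_b(x,u)}$, all centered partial sums of length at most $n$, in all four classes, are at most $2C_1nu$ in absolute value.

The function $\hat F_{m,b'}-F_m$ is nondecreasing on every interval free of observations, and it vanishes at $\pm\infty$. Its norm is therefore attained as a value or a left limit at some $X_i$ with $i\le m$.

For each $i\le n$, condition on $X_i=x$ and apply the preceding bound to the sequence $(X_j)_{j\ne i}$. The $n$ exceptional events have total probability at most $8\Psi_n(b,u)$. The term $j=i$ contributes at most $1$, and the centering contributes at most $n\beta(b')$. Outside the exceptional events, therefore,
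$$mD_m(b')\le1+nu+4C_1nu\le(2+4C_1)nu .$$

*Part (b).* Replacing $Y$ by $bY$, we may take $b=1$ and drop it from the notation. By (2.2), $nu\ge\frac12$. Put $t=Anu$, where $A\ge200$ is a large absolute constant, so that $t\ge A/2$. Write
$$Z_f(x)=\sum_{i\le n}\xi_if(x-X_i).$$

*Step 1. We have $n\beta\le t$. Moreover, if $f=\varphi\circ h$ with $\varphi$ 1-Lipschitz and $\varphi(0)=0$, then for any points $x_1,\dots,x_N$,*
$$P\Big(\max_k|Z_f(x_k)|>t\Big)\le16p .\tag{2.3}$$

Given the signs, $Z_g$ is a difference of two sums of at most $n$ terms $g(\cdot-X_i)$. By (T1), $P(\|Z_g\|_\infty>20nu)\le6p$. By Lévy's inequality, the same probability for the largest partial sum is at most $12p\le\frac14$. Put $\tau=22nu\ge20nu+1$ and $\Phi(y)=(y-\tau)_+$. Then (T2) gives
$$E\,\Phi(\|Z_g\|_\infty)\le\tau\sum_{j\ge1}(12p)^j\le16p\tau .$$

Since $Z_h(x)=\frac12[Z_{|g|}(x)+Z_{|g|}(x-)]$, two applications of (T3) give
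$$E\,\Phi\big(\tfrac14\max_k|Z_f(x_k)|\big)\le E\,\Phi\big(\tfrac12\|Z_{|g|}\|_\infty\big)\le16p\tau .$$
As $t\ge8\tau$, Markov's inequality yields (2.3).

We also have $E\|Z_g\|_\infty\le4\tau/3$. By symmetrization and Markov's inequality, the centered version of $\sum g(\cdot-X_i)$ has norm at most $6\tau$ with probability at least $5/9$. This event meets $\{D_n\le u\}$, so $n\beta\le6\tau+nu\le t$.

*Step 2. If $f$ is as in Step 1 and vanishes outside an interval of length $w$, and if the points $x_k$ are more than $w$ apart, then*
$$\sum_kP(|Z_f(x_k)|>t)\le48p\le1 .\tag{2.4}$$

The sets $\{y:f(x_k-y)\ne0\}$ are disjoint. Let $\nu_k$ count the observations in the $k$th set. Given the counts, the $Z_f(x_k)$ are independent, and $Z_f(x_k)$ is distributed as a symmetric random walk $S_{k,m}$ at time $m=\nu_k$.

The function $q_k(m)=P(\max_{j\le m}|S_{k,j}|>t)$ is nondecreasing. By Lévy's inequality it lies between $P(|S_{k,m}|>t)$ and twice that number. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so
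$$P\Big(\max_k|Z_f(x_k)|\le t\Big)\le E\prod_k\big(1-\tfrac12q_k(\nu_k)\big)\le\prod_k\big(1-\tfrac12Eq_k(\nu_k)\big)\le\exp\Big(-\tfrac12\sum_kP(|Z_f(x_k)|>t)\Big).$$
Now use (2.3) and $-\log(1-16p)\le24p$.

*Step 3. There is an absolute constant $C_2$, not depending on $A$, such that for sufficiently large $A$,*
$$n\sup_xE\,[h(x-X)\wedge\theta]^2\le\frac{C_2t^2}{\log(t/\theta)},\qquad0<\theta\le1 .\tag{2.5}$$

Put $T=t/\theta\ge A/2$ and $\theta'=\theta T^{-1/4}<\frac12$. Let
$$f=h\wedge\theta-h\wedge\theta',\qquad V(x)=nEf(x-X)^2,\qquad V^*=\sup_xV(x).$$
We claim that $V^*\le32t^2/\log T$. Suppose not, and choose $x_0$ with $V(x_0)\ge V^*/2$.

We have $f^2=\int_0^{\theta^2}I(f^2>r)\,dr$, and each set $\{f^2>r\}$ is an interval. The laws of $X+Y$ and $X$ differ by at most $2\beta$ on any interval. Hence
$$|EV(x-Y)-V(x)|\le2n\beta\theta^2\le2t\theta^2\quad\text{for all }x .$$

Let $\eta_1,\eta_2,\dots$ be i.i.d., equal to $0$ with probability $\frac12$ and otherwise distributed as $Y$. Put $S=\eta_1+\dots+\eta_m$ with $m=\lceil t/(\theta^2\log T)\rceil$. Iterating the last display gives
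$$EV(x_0-S)\ge V(x_0)-mt\theta^2\ge\frac{V^*}2-\frac{2t^2}{\log T}\ge\frac{V^*}4 .$$
The set $G=\{x:V(x)\ge V^*/8\}$ therefore satisfies $P(x_0-S\in G)\ge\frac18$.

Let $w=w(\theta')$. A closed interval of length $w/3$ misses either $0$ or the set $\{|y|\ge2w/5\}$. By (2.1), $Q(\eta_1;w/3)\le1-\theta'/2$. For large $A$ we have $m\theta'\ge T^{3/4}/\log T\ge T^{1/2}$, so (T4) gives
$$Q(S;2w)\le6\,Q(S;w/3)\le CT^{-1/4}.$$
At least $cT^{1/4}$ intervals of length $2w$ are thus needed to cover $G$. Consequently $G$ contains at least $cT^{1/4}$ points that are more than $w$ apart.

For $x\in G$, the sum $Z_f(x)$ has variance at least $4t^2/\log T$, and its terms are bounded by $\theta$. With $\mathcal N$ standard normal, the Berry–Esseen theorem gives, for large $A$,
$$P(|Z_f(x)|>t)\ge P\big(|\mathcal N|>\tfrac12\sqrt{\log T}\big)-\frac{C\sqrt{\log T}}T\ge T^{-1/6}.$$
Since $f$ vanishes outside $\{h>\theta'\}$, (2.4) implies $cT^{1/12}\le1$. This is false for large $A$, and the claim follows.

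Now put $\theta_0=\theta$ and $\theta_{j+1}=\theta_j(t/\theta_j)^{-1/4}$. Then
$$\log(t/\theta_j)=(5/4)^j\log T,\qquad h\wedge\theta=\sum_{j\ge0}(h\wedge\theta_j-h\wedge\theta_{j+1}).$$
The claim and Minkowski's inequality give (2.5) with $C_2=32\big(\sum_{j\ge0}(4/5)^{j/2}\big)^2$.

Fix $A$, taking it also so large that $\log(A/2)\ge C_2$. The case $\theta=1$ of (2.5) reads
$$n\sigma^2\le C_2t^2/\log t\le t^2 .\tag{2.6}$$
Since $t\ge2+nu$, the first two assertions of (b) are now proved.

*Step 4. Put $\Lambda(x)=nJ(x,8t/n)$. For all $x$, with an absolute $c_1>0$,*
$$\Lambda(x)\ge c_1\log t,\qquad P(Z_h(x)>2t)\ge\tfrac12e^{-\Lambda(x)} .\tag{2.7}$$

The first bound follows from Lemma 1(i) and (2.6). For the second we use Cramér's change of measure, and we may assume $\Lambda(x)<\infty$. Let $\kappa(s)=n\log E\cosh(sh(x-X))$, the cumulant generating function of $Z_h(x)$. Since $\kappa'(0)=0$ and $\Lambda(x)=\sup_{s\ge0}[8st-\kappa(s)]$ is finite, some $s>0$ has $\kappa'(s)=5t$.

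From $0\le h\le1$ and $\cosh\le1+\sinh$ on $[0,\infty)$, we obtain $\kappa''(s)\le n\sigma^2+\kappa'(s)\le2t^2$. Under the law tilted by $\exp(sZ_h(x)-\kappa(s))$, Chebyshev's inequality gives the event $\{2t<Z_h(x)<8t\}$ probability at least $\frac12$. Its original probability is therefore at least $\frac12e^{\kappa(s)-8st}\ge\frac12e^{-\Lambda(x)}$.

*Step 5. The bound on $\Psi_n$.* For an integer $L\ge1$, let $G_L=\{x:\Lambda(x)\le L\}$. Put $\theta=e^{-BL}$ with $B=3(2C_2+1)$. By Bernstein's inequality, (2.5), and $\theta t\le t^2/\log(t/\theta)$,
$$P(Z_{h\wedge\theta}(x)>t)\le\exp\Big(-\frac{\log(t/\theta)}{2C_2+1}\Big)\le\tfrac14e^{-L}.$$
With $f=(h-\theta)_+$, it follows from (2.7) that $P(Z_f(x)>t)\ge\frac14e^{-L}$ for $x\in G_L$.

Let $w=w(\theta)$. By (2.4), a subset of $G_L$ whose points are more than $w$ apart has at most $192pe^L$ elements. So $G_L$ is covered by at most $192pe^L$ intervals of length $2w$, and hence by at most $576pe^L$ intervals of length $2w/3$.

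Each of the shorter intervals lies in $\{y:h(x-y)>\theta\}$ for some $x$, so its $F$-measure is at most $\sigma^2/\theta^2$. By (2.6),
$$nP(X\in G_L)\le576\,p\,t^2e^{(2B+1)L}.$$
By (2.7), $G_L$ is empty unless $t\le e^{L/c_1}$. Thus $t\,nP(X\in G_L)\le576\,p\,e^{B'L}$ for every $L$, where $B'=2B+1+3/c_1$. With $\lambda=B'+1$,
$$t\,\Psi_n(8\lambda t/n)\le tn\int e^{-\lambda \Lambda}\,dF\le\sum_{L\ge1}576\,p\,e^{B'L-\lambda(L-1)}\le Cp .$$
This is the third assertion of (b).

*Part (c).* If $u>\max\{\beta(b),1/n,\rho_n(b)\}$, then (a) gives $P(\max_{m\le n}mD_m(b)>C_0nu)\le\frac12$. By (T2), $nED_n(b)\le2(C_0nu+1)$, which proves the upper bound.

For the lower bound take $u=48C_0ED_n(b)$, so that $p\le1/(48C_0)$ by Markov's inequality. Then (b) gives $\beta(b)+1/n\le C_0u$ and $\rho_n(b)\le C_0u$. ∎

We can now characterize (1.1). The factor $1+nu$ in Theorem 1(b) is what allows the sequences to be arbitrary.

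**THEOREM 2.** *Assume (S) and (K), and let $a_n$ and $b_n$ be any positive numbers. Then (1.1) holds if and only if*
$$a_n\big(\beta(b_n)+n^{-1}\big)\to0\tag{2.8}$$
*and*
$$\sum_{k\ge1}\ \max_{2^k\le n<2^{k+1}}\Psi_n(b_n,\varepsilon/a_n)<\infty\quad\text{for every }\varepsilon>0 .\tag{2.9}$$
*In that case $a_nD_n(\hat b_n)\to0$ wp1 for any random bandwidths such that, wp1, $\hat b_n\le b_n$ eventually and $a_n\beta(\hat b_n)\to0$.*

*Also, $a_nD_n(b_n)\to0$ in probability if and only if (2.8) holds and $\Psi_n(b_n,\varepsilon/a_n)\to0$ for every $\varepsilon>0$.*

PROOF. The last statement is immediate from Theorem 1(a) and (b) with $u=\varepsilon/a_n$. For the rest, fix $\varepsilon>0$ and put $u_n=\varepsilon/a_n$ and $t_n=nu_n$.

*Sufficiency.* By (2.8), $t_n\to\infty$ and $\beta(b_n)\le u_n$ eventually. For large $n$, Theorem 1(a) gives $P(D_n(b_n)>C_0u_n)\le8\Psi_n(b_n,u_n)\le1/48$. Theorem 1(b) then gives
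$$t_n\Psi_n(b_n,C_0^2u_n)\le8\Psi_n(b_n,u_n).\tag{2.10}$$

For large $k$, divide $\{2^k\le n<2^{k+1}\}$ into the groups $N_{kl}$, $l\ge0$, on which $2^l\le t_n<2^{l+1}$. In a nonempty group, let $m$ be an index with the largest bandwidth. Every $n\in N_{kl}$ satisfies
$$n\le2m,\qquad t_m\le2t_n,\qquad u_n\le4u_m\le C_0^2u_m .$$

Apply Theorem 1(a) with sample size $2m$, bandwidth $b_m$ and level $C_0^2u_m$. By (2.10), the exceptional event has probability at most
$$8\Psi_{2m}(b_m,C_0^2u_m)\le16\Psi_m(b_m,C_0^2u_m)\le128\cdot2^{-l}\,\Psi_m(b_m,u_m).$$
Outside it, $a_nD_n(b')\le4C_0^3\varepsilon$ for all $n\in N_{kl}$ and all $b'\le b_n$ with $\beta(b')\le u_n$. By (2.9), these probabilities are summable over $l$ and $k$. The Borel–Cantelli lemma gives (1.1) and the assertion about $\hat b_n$.

*Necessity.* Suppose (1.1) holds. Convergence in probability gives (2.8). Choose any integers $n_k\in[2^k,2^{k+1})$, and put $m_k=\lfloor n_k/2\rfloor$ and $\tau_k=t_{n_k}$, so that $\tau_k\to\infty$.

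Let $U_k$ and $U_k'$ be the sup-norms of the sums of $g_{b_{n_k}}(\cdot-X_i)$ over $i\le m_k$ and over $m_k<i\le2m_k$, respectively. They have the same distribution, and
$$|n_kD_{n_k}(b_{n_k})-U_k'|\le U_k+1 .\tag{2.11}$$
Let $A_k=\{U_k'>3\tau_k\}$ and $B_k=\{U_k\le\tau_k\}$. By (T1), $P(B_k)\to1$.

Suppose that $\sum P(A_k)=\infty$, and restrict $k$ to a parity class on which the sum diverges. Since $2m_k\le m_{k+2}$, the $A_k$ are then independent, and $B_k$ is independent of $(A_j)_{j\ge k}$. Decompose according to the last $A_k$ that occurs, as in Baum, Katz and Stratton (1971). For large $k_0$ this gives
$$P\Big(\bigcup_{k_0\le k\le k_1}A_k\cap B_k\Big)\ge\tfrac12P\Big(\bigcup_{k_0\le k\le k_1}A_k\Big)\to\tfrac12\quad\text{as }k_1\to\infty .$$
So $A_k\cap B_k$ occurs infinitely often with positive probability. By (2.11), this contradicts (1.1).

Hence $\sum P(A_k)<\infty$, and (2.11) gives $\sum_kP(D_{n_k}(b_{n_k})>7u_{n_k})<\infty$. By Theorem 1(b),
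$$\sum_k\Psi_{n_k}(b_{n_k},7C_0\varepsilon/a_{n_k})<\infty .$$
Since $\varepsilon$ and the $n_k$ were arbitrary, (2.9) follows. ∎

For moderate normalizations the series can be dispensed with, still without any condition on $F$.

**THEOREM 3.** *Assume (S) and (K), and let $a_n,b_n>0$ be nonrandom.*

*(a) If $a_n=O(n^{1-\delta})$ for some $\delta>0$, then (1.1) holds if and only if*
$$a_n\beta(b_n)\to0\quad\text{and}\quad a_n^2\sigma^2(b_n)\,\frac{\log n}n\to0 .$$

*(b) If $a_n=O((n/\log n)^{2/3})$, then (1.1) holds if and only if $a_n\beta(b_n)\to0$.*

*(c) Let $F$ be standard normal and $K$ uniform on $[-1,1]$. If $a_n$ is not $O((n/\log n)^{2/3})$, there are bandwidths with $a_n\beta(b_n)\to0$ for which (1.1) fails.*

PROOF. (a) Under the stated conditions, Lemma 1(i) gives $\inf_xnJ_{b_n}(x,\varepsilon/a_n)\ge2\log n$ for large $n$. Then $\Psi_n(b_n,\varepsilon/a_n)\le1/n$, and Theorem 2 applies. For the converse, use the first two inequalities of Theorem 1(b) with $u=\varepsilon/a_n$, noting that $\log(2+nu)\ge\frac\delta2\log n$ eventually.

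(b) By (a), it is enough to prove
$$\sigma^2(b)\le3\,\beta(b)^{1/2},\tag{2.12}$$
since then $a_n^2\sigma^2(b_n)(\log n)/n\le3(a_n\beta(b_n))^{1/2}a_n^{3/2}(\log n)/n$.

Inequality (2.12) is of Landau–Kolmogorov type. We prove it by the semigroup method of Bakry and Émery; compare Ambrosio, Mondino and Savaré (2016, Theorem 3.1). Take $b=1$. For bounded Borel $f$, put
$$\mathcal Lf(x)=Ef(x-Y)-f(x),\qquad\nabla f(x)=\big(E[f(x-Y)-f(x)]^2\big)^{1/2},\qquad P_s=e^{s\mathcal L}.$$

Since $P_s$ is convolution with a probability measure, Jensen's inequality gives $(\nabla P_sf)^2\le P_s[(\nabla f)^2]$. Also $\mathcal L(f^2)-2f\mathcal Lf=(\nabla f)^2$. Differentiating $r\mapsto P_r[(P_{s-r}f)^2]$, we obtain
$$\|f\|_\infty^2\ge P_s(f^2)-(P_sf)^2=\int_0^sP_r[(\nabla P_{s-r}f)^2]\,dr\ge s\,(\nabla P_sf)^2 .$$

Now $F=P_sF-\int_0^sP_r\mathcal LF\,dr$ and $\|\mathcal LF\|_\infty=\beta$. Minkowski's inequality gives $\nabla F\le s^{-1/2}+2\beta s^{1/2}$ for all $s>0$, so $\nabla F\le3\beta^{1/2}$. Finally,
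$$\sigma^2\le\sup_xE|g(x-X)|=\sup_xE|F(x-Y)-F(x)|\le\|\nabla F\|_\infty .$$

(c) Here $\beta(b)\le b^2$ for all $b$, and $\sigma^2(b)\ge cb$ for $b\le1$. Take a subsequence along which $a_n(\log n/n)^{2/3}\to\infty$, and put
$$\gamma_n=n^{-1}a_n^{3/2}\log(2+n/a_n).$$
Considering $a_n\le n^{3/4}$ and $a_n>n^{3/4}$ separately shows that $\gamma_n\to\infty$ along the subsequence.

Let $b_n=(a_n\gamma_n)^{-1/2}$ on the subsequence and $b_n=(na_n)^{-1/2}$ elsewhere. Then $a_n\beta(b_n)\to0$. If (1.1) held, the second inequality of Theorem 1(b) with $u=1/a_n$ would keep $\gamma_n^{1/2}$ bounded along the subsequence, a contradiction. ∎

The last theorem returns to Lipschitz $F$, where the criterion is elementary for fast normalizations as well.

**THEOREM 4.** *Assume (S) and (K), that $F$ is Lipschitz, and that $\int g(z)^2dz<\infty$. Let $a_n,b_n>0$ be nonrandom. Then (1.1) follows from (2.8) together with*
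$$\frac n{a_n\log n}\,\log\Big(1+\frac1{a_nb_n}\Big)\to\infty .\tag{2.13}$$
*If $a_n\ge1$ and $b_n\le1$, both conditions are also necessary.*

PROOF. We have $\sigma^2(b)\le Mb$ for some $M<\infty$. By Lemma 1(i) and concavity of the logarithm,
$$nJ_{b_n}(x,\varepsilon/a_n)\ge\frac\varepsilon2\min\Big(1,\frac\varepsilon M\Big)\frac n{a_n}\log\Big(1+\frac1{a_nb_n}\Big).$$
Under (2.13), the right side eventually exceeds $2\log n$. So (2.9) holds, and Theorem 2 gives (1.1).

For necessity, (2.8) comes from Theorem 2. Choose $w\in(0,1]$ such that $h\ge\frac14$ on $[0,w]$ or on $[-w,0]$. We treat the first case, the second being symmetric. Choose $R\ge1$ with $P(|X|\le R)\ge\frac34$, and put $\alpha=w/(12R)$. For $b\le1$ let
$$E_b=\{x:P(x-bw\le X\le x)<\alpha b\}.$$

If $\Delta$ is an interval of length $bw$, then $P(X\in\Delta\cap E_b)\le\alpha b$. Indeed, $\Delta\cap(-\infty,x]\subset[x-bw,x]$ for every $x\in\Delta\cap E_b$. At most $3R/(bw)$ such intervals cover $[-R,R]$, so $P(X\notin E_b)\ge\frac12$.

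Apply Lemma 1(ii) outside $E_{b_n}$ with $q=\alpha b_n$. For $\varepsilon\le\alpha/8$ this gives
$$\Psi_n(b_n,\varepsilon/a_n)\ge\frac n2\exp\Big\{-\frac{8\varepsilon n}{a_n}\log\Big(1+\frac1{a_nb_n}\Big)\Big\}.$$
The left side tends to zero by Theorem 2. The lower limit in (2.13) is therefore at least $1/(8\varepsilon)$ for all small $\varepsilon$. ∎

REMARK. The necessity arguments in Theorems 3 and 4 use only convergence in probability. Under their hypotheses the two modes of convergence are therefore equivalent. In general they differ, and the series (2.9) is needed.

EXAMPLE. Let $F(x)=2/\log(1/x)$ on $(0,e^{-2}]$, let $K$ be uniform on $[-1,1]$, and let $b_n=e^{-n}$. The density of $F$ is decreasing on $(0,e^{-2}]$. For large $n$, the probability $P(|X-x|\le b_n)$ is at most $3/n$ for all $x$, and at most $n^{-2}$ for $x\ge nb_n$. In particular $\beta(b_n)\le3/n$. Also $F(nb_n)\le3/n$ and $F(b_n/2)\ge1/n$.

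Apply Lemma 1(i) for all $x$ and Lemma 1(ii) for $0<x\le b_n/2$. For $1\le t\le n/8$ this gives
$$(1+8t)^{-8t}\le\Psi_n(b_n,t/n)\le3(1+t/3)^{-t/2}+n^{1-t/2}.$$
By Theorem 2, $a_nD_n(b_n)\to0$ in probability exactly when $a_n=o(n)$. With $\ell_n=\log\log n/\log\log\log n$, however, (1.1) holds for $a_n=o(n/\ell_n)$ and fails for $a_n=n/\ell_n$.

## 3. Applications

We continue to assume (S) and (K).

**A) Lipschitz distributions.** Suppose that $F$ is Lipschitz and $E|Y|<\infty$. Then $\beta(b)=O(b)$ and $\int g^2\le E|Y|$. By Theorem 4, (1.1) holds whenever $a_nb_n\to0$ and $a_n=O(n/\log n)$. Neither compact support nor a lower bound on $b_n$ is required.

Random bandwidths are covered too. If $a_n\hat b_n\to0$ wp1, there is a nonrandom sequence $b_n$ with $a_nb_n\to0$ and $\hat b_n\le b_n$ eventually wp1, and Theorem 2 applies. The hypotheses of Boos's Theorem 1 force $a_n=o(n/\log n)$, so that theorem is a special case.

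**B) Smooth distributions and centered kernels.** Suppose that $F$ has two bounded derivatives, $EY=0$ and $EY^2<\infty$. Taylor's theorem gives $\beta(b)=O(b^2)$.

This order is exact as $b\to0$. Choose a smooth compactly supported $\phi$ with $\int F\phi''\ne0$, and put $H(y)=\int F(x-y)\phi(x)\,dx$. Then
$$\|\phi\|_1\,\beta(b)\ge|EH(bY)-H(0)|\sim\tfrac12b^2\,EY^2\,\Big|\int F\phi''\Big| .$$
For $a_n\ge1$ and $b_n\to0$, Theorem 4 therefore shows that (1.1) is equivalent to the three conditions $a_nb_n^2\to0$, $a_n/n\to0$ and (2.13).

Theorem 2 of Boos's mimeographed report asserts (1.1), for compactly supported $K$, from $a_nb_n^2\to0$ and $nb_n/\log n\to\infty$ alone. By our Theorem 3(b), this is correct for $a_n=O((n/\log n)^{2/3})$, which includes the principal case $a_n=n^{1/2}$. It is not correct in general: $a_n=n^{3/4}$ and $b_n=n^{-1/2}$ satisfy both hypotheses but violate (2.13). The choice $a_n=n$, made in the last application of that report, is excluded by (2.2).

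**C) Transfer of limit theorems.** Let $F$ and $K$ be arbitrary, and let $T$ be a functional with $|T(G_1)-T(G_2)|\le M\|G_1-G_2\|_\infty$. By Theorem 3(b),
$$a_n[T(\hat F_{n,b_n})-T(F_n)]\xrightarrow{wp1}0$$
whenever $a_n=O((n/\log n)^{2/3})$ and $a_n\beta(b_n)\to0$. Likewise, $\beta(b_n)=o((\log\log n/n)^{1/2})$ is enough for $\hat F_{n,b_n}$ to inherit the Chung–Smirnov property from $F_n$. In both cases only the bias has to be checked.

## REFERENCES

Ambrosio, L., Mondino, A., and Savaré, G. (2016), "On the Bakry–Émery Condition, the Gradient Estimates and the Local-to-Global Property of RCD\*(K,N) Metric Measure Spaces," *Journal of Geometric Analysis*, 26, 24–56.

Baum, L. E., Katz, M., and Stratton, H. H. (1971), "Strong Laws for Ruled Sums," *Annals of Mathematical Statistics*, 42, 625–629.

Blanchard, M., and Voráček, V. (2024), "Tight Bounds for Local Glivenko–Cantelli," *Algorithmic Learning Theory*; arXiv:2308.01896.

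Boos, D. D. (1986), "Rates of Convergence for the Distance Between Distribution Function Estimators," *Metrika*, 33, 197–202. Statements and theorem numbers cited here are those of the earlier version, Institute of Statistics Mimeo Series #1390.

Fernholz, L. T. (1991), "Almost Sure Convergence of Smoothed Empirical Distribution Functions," *Scandinavian Journal of Statistics*, 18, 255–262.

Giné, E., and Nickl, R. (2009), "An Exponential Inequality for the Distribution Function of the Kernel Density Estimator, with Applications to Adaptive Estimation," *Probability Theory and Related Fields*, 143, 569–596.

Joag-Dev, K., and Proschan, F. (1983), "Negative Association of Random Variables with Applications," *Annals of Statistics*, 11, 286–295.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Mason, D. M., and Swanepoel, J. W. H. (2011), "A General Result on the Uniform in Bandwidth Consistency of Kernel-Type Function Estimators," *TEST*, 20, 72–94.

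Mason, D. M., and Swanepoel, J. W. H. (2013), "Uniform in Bandwidth Limit Laws for Kernel Distribution Function Estimators," *IMS Collections*, 9, 241–253.

Montgomery-Smith, S. J. (1993), "Comparison of Sums of Independent Identically Distributed Random Vectors," *Probability and Mathematical Statistics*, 14, 281–285.

Petrov, V. V. (1995), *Limit Theorems of Probability Theory*, Oxford: Clarendon Press.

van der Vaart, A. W. (1994), "Weak Convergence of Smoothed Empirical Processes," *Scandinavian Journal of Statistics*, 21, 501–504.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Winter, B. B. (1979), "Convergence Rate of Perturbed Empirical Distribution Functions," *Journal of Applied Probability*, 16, 163–173.

Yukich, J. E. (1989), "A Note on Limit Theorems for Perturbed Empirical Processes," *Stochastic Processes and their Applications*, 33, 163–173.
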